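# Awareness Logic: Common Priors, Kripke Lattices and a No-Betting Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heifetz, Meier & Schipper (HMS) prove a no-trade theorem for common priors in their lattice model of unawareness, and find that its converse fails. We use Kripke lattice models to determine what a common prior requires of unaware agents. First, every HMS common prior is an ordinary common prior on a Kripke lattice model. Second, a finite HMS structure extends to one with a positive common prior if and only if no single vocabulary admits an acceptable bet among the agents aware of it. The extension changes nobody's beliefs. Third, for countable state-spaces, where this equivalence breaks down, the largest probability with which a Kripke lattice model can realize a state is the value of a betting problem.

## 1 Introduction

Since Fagin and Halpern [6], awareness has been modeled from two sides. Logicians start from one Kripke model, seen by an outside observer, and mark what each agent is aware of. Economists, following Heifetz, Meier and Schipper (HMS) [10], start from a lattice of state-spaces, one for each vocabulary, and place each agent's information in the space she can describe. Belardinelli and Rendsvig [2,3] connect the two through *Kripke lattice models*, where every subjective view is a restriction of one Kripke model. Behind their construction lies a general question: when are the views recorded in an HMS model views of a single objective situation?

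For knowledge, up to logical equivalence, they always are [9]. For probabilistic beliefs, the standard meaning of a single objective situation is a *common prior*, and this is a substantial assumption [1]. Without unawareness its content is well understood: in finite models, common priors are characterized by the absence of bets that the agents would agree to [14,15,7].

With unawareness, one direction is known. HMS [11] show that in finite structures a positive common prior excludes common certainty of a strict preference to trade, and Meier and Schipper [13] treat the infinite case. HMS also show by example that the converse fails. There is an evident obstacle to repairing it. A common prior ties all vocabularies together, while agents can only contract in a vocabulary they share.

This paper shows that in finite structures the obstacle disappears once the objective model may contain worlds that no agent contemplates. The main results are these.

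1. **Separation** (Theorem 11). For arbitrary measurable state-spaces, an HMS common prior is an ordinary common prior on a Kripke lattice model. Each agent conditions on her information and then discards what she is unaware of.
2. **No betting** (Theorem 15). A finite HMS structure extends to one with a positive common prior iff no single vocabulary admits an acceptable bet among those aware of it. No condition relating different vocabularies is needed. One fixed finite extension always suffices, and it has the same types as the original.
3. **Countable spaces** (Theorems 19 and 21). Here conditions across vocabularies do appear. For reflexive structures with at least two agents, comparing vocabularies in pairs is a complete test exactly on finite lattices. On any vocabulary lattice, the largest probability with which a state can be realized equals the least risk at which a bookmaker can profit from that state.

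Our bets are the acceptable trades of Morris [14], adapted so that unaware agents abstain. They are not the commonly certain strict preferences of [11]. Lemma 4, which concerns a single space, is essentially Morris' theorem. Countable spaces without unawareness are studied by Lehrer and Samet [12]. The idea of using all states of all spaces as the worlds of one model is due to Halpern and Rêgo [9], in the setting of knowledge. Belardinelli and Schipper [4] complement HMS models with implicit knowledge, and Theorem 11 derives a probabilistic counterpart of it from the prior. In a related model, Galanis [8] shows that varying awareness can produce speculation unless it satisfies further conditions, such as conditional independence. Theorem 11 may be read as saying that an HMS common prior already entails a condition of that kind.

Sections 2 and 3 introduce the two kinds of model, and Section 4 moves between them. Section 5 proves the no-betting theorem and Section 6 treats countable spaces. Section 7 restates the results in terms of formula satisfaction. Section 8 concludes.

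We fix a finite set $Ag$ of agents and a countable set $At$ of atoms, both non-empty. A measure *charges* a set if it gives it positive measure.

## 2 The HMS Model with Beliefs

A *vocabulary lattice* is a family $L\subseteq 2^{At}$ that contains $At$ and is closed under arbitrary intersections. The letters $X,Y,Z$ range over $L$. We write $\langle Q\rangle$ for the least member containing $Q\subseteq At$, and $\langle p\rangle$ for $\langle\{p\}\rangle$. Thus $X\vee Y=\langle X\cup Y\rangle$, and the least member is $\bot=\langle\emptyset\rangle$. The power set is a vocabulary lattice. So, up to isomorphism and for a suitable $At$, is every finite lattice: represent each element by the set of elements below it.

**Definition 1.** An **HMS structure** $\mathsf M$ over $L$ consists of the following.

- Disjoint non-empty measurable **state-spaces** $S_X$, for $X\in L$, with union $\Omega$.
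- Measurable surjective **projections** $r^X_Y:S_X\to S_Y$ for $Y\subseteq X$, with $r^X_X$ the identity and $r^Y_Z\circ r^X_Y=r^X_Z$. Write $s_Y$ for $r^X_Y(s)$, and $m|_Y$ for the image under $r^X_Y$ of a measure $m$ on $S_X$.
- For each agent $a$ and state $s$, a vocabulary $\lambda_a(s)\in L$ and a probability measure $t_a(s)$ on $S_{\lambda_a(s)}$.

Let $D^X_a=\{s\in S_X:\lambda_a(s)=X\}$. The values of $t_a$ on $D^X_a$ are the **$X$-types** of $a$. The **cell** of an $X$-type $\tau$ of $a$ is $[\tau]_a=\{s\in S_X:t_a(s)=\tau\}$. We require:

- **Conf** (Confinement). If $s\in S_X$, then $\lambda_a(s)\subseteq X$.
- **Proj** (Projection). If $s\in S_X$ and $Y\subseteq X$, then $\lambda_a(s_Y)=Y\cap\lambda_a(s)$ and $t_a(s_Y)=t_a(s)|_{Y\cap\lambda_a(s)}$.
- **Meas** (Measurability). $D^X_a$ is measurable, and $s\mapsto t_a(s)(E)$ is measurable on it for each measurable $E\subseteq S_X$.
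- **Intro** (Introspection). An $X$-type $\tau$ of $a$ gives probability 1 to every measurable superset of $[\tau]_a$.

These are the unawareness belief structures of [11], with the projection conditions collected in one rule. At $s$, agent $a$ is aware of the vocabulary $\lambda_a(s)$ and has the beliefs $t_a(s)$. The set $D^X_a$ consists of the states of $S_X$ at which she is aware of all of $X$.

Call $\mathsf M$ *countable* if each $S_X$ is countable with all subsets measurable. This places no restriction on $L$. Call it *finite* if, moreover, $\Omega$ is finite. A countable structure is *reflexive* if $t_a(s)(s)>0$ whenever $s\in D^X_a$. In that case the supports of the types are possibility correspondences in the sense of [10].

### 2.1 Priors and Bets

**Definition 2.** A **local prior** at $X$ is a finite measure $m$ on $S_X$ such that, for all $a$ and all measurable $E\subseteq S_X$,
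$$m(E\cap D^X_a)=\int_{D^X_a}t_a(s)(E)\,dm(s).\tag{1}$$
A **common prior** is a probability measure $P$ on $S_{At}$ such that every $P|_X$ is a local prior. It is **positive** if every $P|_X$ charges every cell in $S_X$.

Common priors and positivity are as in [11], where (1) is stated for events in all spaces that express them. By Proj, it suffices to state it in the least such space. If $\mathsf M$ is countable, Intro reduces (1) to
$$m(s)=\tau(s)\,m([\tau]_a)\qquad\text{for all $a$, all $X$-types $\tau$ of $a$ and all } s\in[\tau]_a.\tag{2}$$
In particular, $m$ is unconstrained at states where nobody is aware of $X$.

**Definition 3.** Let $\mathsf M$ be countable. A **bet** at $X$ is a family of bounded functions $f_a:S_X\to\mathbb R$ with $\sum_a f_a=0$, where $f_a$ vanishes outside $D^X_a$. It is **acceptable** if $\int f_a\,d\tau\ge0$ for every $a$ and every $X$-type $\tau$ of $a$, with at least one inequality strict.

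A bet is a zero-sum contract written in one vocabulary. An agent who cannot read it takes no part. It is acceptable if no participant ever expects to lose and some participant sometimes expects to gain.

**Lemma 4** (cf. [14]). Let $\mathsf M$ be countable. If some local prior at $X$ charges every cell in $S_X$, then there is no acceptable bet at $X$. If $S_X$ is finite, the converse holds.

*Proof.* Let $m$ be such a prior and $(f_a)$ an acceptable bet. By (1),
$$0=\sum_a\int f_a\,dm=\sum_a\sum_\tau m([\tau]_a)\int f_a\,d\tau>0,$$
where $\tau$ ranges over the $X$-types of $a$. This is a contradiction.

Now let $S_X$ be finite. For $u\in S_X$, let $g_{a,u}(s)=\mathbf 1_{\{u\}}(s)-t_a(s)(u)$ on $D^X_a$, and $0$ elsewhere. The local priors are the non-negative vectors orthogonal to all $g_{a,u}$. By Intro, $g_{a,u}$ has expectation $0$ under every $X$-type of $a$.

Suppose no local prior charges the cell $C$ of agent $a_0$. Farkas' lemma gives functions $g_a$, each in the span of $\{g_{a,u}:u\in S_X\}$, with $\mathbf 1_C+\sum_ag_a\le0$. Put $f_{a_0}=g_{a_0}+\mathbf 1_C$ and $f_a=g_a$ for the other agents. All expectations are non-negative, and one equals 1. At a state where $\sum_af_a<0$, some $f_a$ is non-zero, so the state is in $D^X_a$. Raise that $f_a$ there until the sum is $0$. The result is an acceptable bet.

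So if there is no acceptable bet, each cell is charged by some local prior. The sum of these priors charges all cells. ∎

**Example 5.** We vary the story of Buyer and Owner from [10,2]. The atoms are $i$ (an innovation) and $\ell$ (a lawsuit), and $L=\{\{i\},\{i,\ell\}\}$. Each space consists of the truth assignments to its atoms.

Owner is fully aware and knows whether $i$. She gives $\ell$ probability $1/2$ if $i$ holds and $1/3$ otherwise. Buyer always gives $i$ probability $1/2$. He is aware of $\ell$ exactly when it is true, and is then certain of it.

Up to scale, the only local prior on $(i,\neg i)$ is $(1,1)$. The only one on $(i\ell,\ \neg i\ell,\ i\neg\ell,\ \neg i\neg\ell)$ is $(1,1,1,2)$. By Lemma 4, there is no acceptable bet. But the second measure projects to $(2,3)$, so there is no common prior.

**Remark 6.** The example also shows that separating uncertainty from unawareness needs care. The $L$-transform of [2, Sec. 4.1] makes a top state $v$ accessible from $w$ when $v$ projects into the agent's possibility set at $w$. For Buyer, $i\ell$ is then accessible from $i\neg\ell$, but not conversely. So this relation need not be an equivalence relation, contrary to what is stated there. Nothing below relies on that statement.

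## 3 Kripke Lattice Models with Priors

We now equip the models of [2] with probabilities. To cover infinite models, information is given by $\sigma$-algebras. In a finite model these amount to partitions.

**Definition 7.** A **Kripke lattice model with prior** is a tuple $\mathsf K=(W,\mathcal F,P,(\mathcal I_a),(\mathcal A_a),V)$ where $(W,\mathcal F,P)$ is a probability space, each $\mathcal I_a\subseteq\mathcal F$ is a $\sigma$-algebra, $V:At\to\mathcal F$ is a valuation, and each $\mathcal A_a:W\to2^{At}$ satisfies $\{w:p\in\mathcal A_a(w)\}\in\mathcal I_a$ for all $p$.

Let $wR_av$ iff no set in $\mathcal I_a$ separates $w$ from $v$. This is an equivalence relation, and $\mathcal A_a$ is constant on its classes. In the notation of [2], the restriction of $(W,R,V)$ to $Q\subseteq At$ has worlds $w_Q$, and the awareness maps are $\pi_a(w_Q)=w_{Q\cap\mathcal A_a(w)}$. Agent $a$'s implicit beliefs are $P(\,\cdot\mid\mathcal I_a)$. They are defined without reference to awareness.

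**Definition 8.** A **realization** of $\mathsf M$ in $\mathsf K$ is a family of measurable maps $h_X:U_X\to S_X$, with $U_X\in\mathcal F$, such that:

- **R1.** If $w\in U_X$ and $Y\subseteq X$, then $w\in U_Y$ and $h_Y(w)=h_X(w)_Y$.
- **R2.** If $w\in U_X$, then $\mathcal A_a(w)\cap X=\lambda_a(h_X(w))$.
- **R3.** For each measurable $E\subseteq S_X$, we have $P(h_X\in E\mid\mathcal I_a)=t_a(h_X)(E)$ almost surely on $H^X_a:=\{h_X\in D^X_a\}$.

Its **law** at $X$ is the measure $m_X(E)=P(h_X\in E)$. The realization is **total** if $U_{At}=W$. For countable $\mathsf M$, it is **positive** if its laws charge every cell, and **full** if they charge every state.

Read $h_X(w)=s$ as saying that $w$, described in the vocabulary $X$, is the state $s$. R2 and R3 say that awareness and beliefs match. The maps may be partial, since $\mathsf M$ need not list everything that could have happened. Section 7 relates realizations to the preservation of formulas. We say that $\mathsf M$ *has* a realization if it has one in some $\mathsf K$.

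**Lemma 9.** For every realization, the following hold.

1. The function equal to $t_a(h_X)(E)$ on $H^X_a$ and to $0$ elsewhere is almost surely equal to an $\mathcal I_a$-measurable function.
2. Each $m_X$ is a local prior.
3. If $Y\subseteq X$, then $m_X|_Y\le m_Y$.

*Proof.* Let $H'=\{X\subseteq\mathcal A_a\}\cap\{P(U_X\mid\mathcal I_a)=1\}$. As $At$ is countable, $H'\in\mathcal I_a$. By R2, and R3 with $E=S_X$, we have $H^X_a\subseteq H'$ up to a null set. Conversely, $H'\cap U_X\subseteq H^X_a$ by R2, and
$$P(H'\setminus U_X)=\int_{H'}\bigl(1-P(U_X\mid\mathcal I_a)\bigr)\,dP=0.$$
So $H'$ and $H^X_a$ differ by a null set. By R3, the function in (1) is almost surely $\mathbf 1_{H'}\,P(h_X\in E\mid\mathcal I_a)$, which proves the first claim. Taking expectations gives
$$\int_{D^X_a}t_a(s)(E)\,dm_X(s)=P(H'\cap\{h_X\in E\})=m_X(E\cap D^X_a),$$
which is the second. The third is immediate from R1. ∎

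**Example 10.** The structure of Example 5 has a full realization in the following model. Equal letters in a row mark an information cell.

| | $w_1$ | $w_2$ | $w_3$ | $w_4$ | $w_5$ |
|---|---|---|---|---|---|
| state realized | $i\ell$ | $\neg i\ell$ | $i\neg\ell$ | $\neg i\neg\ell$ | $i$ |
| prior | 1/6 | 1/6 | 1/6 | 2/6 | 1/6 |
| aware of $\ell$ | both | both | Owner | Owner | nobody |
| Buyer | A | A | B | B | B |
| Owner | C | D | C | D | E |

At $w_5$ the lawsuit has occurred to nobody, and $h_{At}$ is undefined. This world restores Buyer's even odds on $i$. Its weight cannot be reduced. By Lemma 9, the laws of any realization are $c(1,1,1,2)$ and $d(1,1)$ with $3c\le d\le 1/2$, so $P(U_{At})\le5/6$.

## 4 Moving between HMS Structures and Kripke Lattices

This section gives two constructions. The first turns a common prior into a realization. The second turns local priors into a common prior on a larger structure.

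### 4.1 From Common Priors to Kripke Lattice Models

Equation (1) only concerns the event that an agent is aware of *at least* $X$. An ordinary Bayesian agent conditions on more: her exact awareness, and her beliefs in every vocabulary. We show that this makes no difference.

**Theorem 11.** Let $\mathsf M$ be any HMS structure. A probability measure $P$ on $S_{At}$ is a common prior iff it is the law at $At$ of a total realization. The realization may be taken to have $W=S_{At}$, prior $P$, and $h_X=r^{At}_X$, with $wR_av$ iff $t_a(w)=t_a(v)$.

*Proof.* A total realization with law $P$ at $At$ has law $P|_X$ at $X$. So $P$ is a common prior by Lemma 9.

Conversely, let $P$ be a common prior. Call $C\subseteq S_X$ *$a$-closed* if it is measurable and a union of cells of $a$. Let $\mathcal P_a$ consist of the sets $\{w\in S_{At}:w_X\in C\}$, for $X\in L$ and $a$-closed $C\subseteq S_X$. It contains $S_{At}$, because $S_\bot=D^\bot_a$.

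*$\mathcal P_a$ is closed under finite intersections.* Let $C\subseteq S_X$ and $C'\subseteq S_Y$ be $a$-closed. Put $Z=X\vee Y$ and
$$C''=\{u\in S_Z:u_X\in C,\ u_Y\in C'\}.$$
For $u\in C''$, Proj and Conf give $X\cup Y\subseteq\lambda_a(u)\subseteq Z$, so $\lambda_a(u)=Z$. If $u'\in S_Z$ and $t_a(u')=t_a(u)$, then by Proj $u'_X$ lies in the cell of $u_X$, and $u'_Y$ in that of $u_Y$. Hence $C''$ is $a$-closed, and it represents the intersection.

*The model.* Take $W=S_{At}$ with prior $P$. Let $\mathcal I_a$ be generated by $\mathcal P_a$, let $\mathcal A_a=\lambda_a$ and $h_X=r^{At}_X$, and let $V$ be any valuation. We have $p\in\lambda_a(w)$ iff $w_{\langle p\rangle}\in D_a^{\langle p\rangle}$, so Definition 7 is satisfied. R1 holds because projections commute, and R2 holds by Proj.

*R3.* Fix $X$ and a measurable $E\subseteq S_X$. Let $g(w)=t_a(w_X)(E)$ on $H^X_a$, and $0$ elsewhere. The sets $H^X_a$ and $\{g>c\}$, for $c\ge0$, lie in $\mathcal P_a$. So $g$ is $\mathcal I_a$-measurable.

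Let $G\in\mathcal P_a$. By the above, $G\cap H^X_a=\{w:w_Z\in C\}$ for some $Z\supseteq X$ and $a$-closed $C\subseteq S_Z$. Let $E'=(r^Z_X)^{-1}(E)$. For $u\in D^Z_a$, Intro applied to $C$ or to its complement gives $t_a(u)(C)=\mathbf 1_C(u)$. Using (1) at $Z$ and then Proj,
$$\begin{aligned}
P(G\cap H^X_a\cap\{h_X\in E\})&=P|_Z(C\cap E')=\int_{D^Z_a}t_a(u)(C\cap E')\,dP|_Z(u)\\
&=\int_Ct_a(u_X)(E)\,dP|_Z(u)=\int_Gg\,dP.
\end{aligned}$$
Both ends are finite measures in $G$. By Dynkin's $\pi$–$\lambda$ theorem, they agree on $\mathcal I_a$. As $H^X_a\in\mathcal I_a$, R3 follows.

*The relations.* By Proj, worlds with the same type lie in the same members of $\mathcal P_a$, so they are $R_a$-related. If $wR_av$, then $w$ and $v$ agree on $\lambda_a$ and on all the functions $g$. Hence $t_a(w)=t_a(v)$. ∎

**Remark 12.** Suppose $\mathsf M$ is finite and $P$ has full support. By R3, the support of $t_a(w)$ is then the projection of the $R_a$-class of $w$ to the vocabulary $\lambda_a(w)$. This is the decomposition of possibility sets sought in [2], and it holds with the relation of having the same type.

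### 4.2 From Local Priors to Common Priors

The next definition generalizes the addition of $w_5$ in Example 10. For every state in a poor vocabulary, it adds to each richer space a state where the remaining atoms have occurred to nobody.

**Definition 13.** A structure $\mathsf N$ over $L$ **extends** $\mathsf M$ if each $S_X$ is a measurable subspace of the corresponding space of $\mathsf N$, and the projections, vocabularies and types of $\mathsf N$ agree with those of $\mathsf M$ at the states of $\mathsf M$. Here a measure on a subspace is read as a measure on the whole space.

For finite $L$, the **downward completion** $\mathsf M^\downarrow$ is given as follows.

- Its space at $X$ is a separate copy of $S^\downarrow_X=\bigsqcup_{Y\subseteq X}S_Y$.
- Its projection from $X$ to $Z$ sends $s\in S_Y$ to $s_{Y\cap Z}$.
- Agent $a$'s type at $s$ is $t_a(s)$, read as a measure on $S^\downarrow_{\lambda_a(s)}$ concentrated on the summand $S_{\lambda_a(s)}$.

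The projections of $\mathsf M^\downarrow$ are surjective and commute, and Conf is clear. For Proj, take $s\in S_Y$ with $\lambda_a(s)=A\subseteq Y$. Its projection to $Z$ has type $t_a(s_{Y\cap Z})=t_a(s)|_{A\cap Z}$, and on the summand $S_A$ the new projection from $A$ to $A\cap Z$ is the old one. The sets $D^X_a$ and the cells are those of $\mathsf M$, which gives Meas and Intro. So $\mathsf M^\downarrow$ is an HMS structure, and it extends $\mathsf M$. Its top space is $\Omega$.

If $\mathsf N$ extends $\mathsf M$, any realization of $\mathsf N$ *restricts* to one of $\mathsf M$: shrink $U_X$ to $h_X^{-1}(S_X)$, and R1–R3 are inherited.

**Proposition 14.** Let $L$ be finite, and let $m_X$ be a local prior at $X$ for each $X$, not all zero. Suppose that for some constant $\kappa\geq 1$, we have $m_X|_Y\le\kappa\,m_Y$ whenever $Y\subseteq X$. Then $\mathsf M^\downarrow$ has a common prior $P$ such that $P|_X$ agrees on $S_X$ with a positive multiple of $m_X$, for every $X$. Moreover, on the summand $S_X$ of $\Omega$, $P$ itself dominates a positive multiple of $m_X$.

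*Proof.* Working down from $At$, define
$$c_X=1+\kappa\sum_{Z\supsetneq X}c_Z,\qquad \mu_X=c_X\,m_X-\sum_{Z\supsetneq X}\mu_Z|_X .$$
We claim that $m_X\le\mu_X\le c_Xm_X$. If this holds for all $Z\supsetneq X$, then
$$0\le\sum_{Z\supsetneq X}\mu_Z|_X\le\sum_{Z\supsetneq X}c_Z\,m_Z|_X\le(c_X-1)\,m_X,$$
so it holds for $X$.

Let $\mu$ be the measure on $\Omega$ equal to $\mu_X$ on each $S_X$. It is finite and non-zero. The projection from $\Omega$ to $S^\downarrow_X$ sends the summand $S_Z$ into the summand $S_X$ exactly when $Z\supseteq X$. Hence the image of $\mu$ agrees on $S_X$ with
$$\sum_{Z\supseteq X}\mu_Z|_X=c_X\,m_X .$$
In $\mathsf M^\downarrow$, the sets $D^X_a$ lie in $S_X$ and the $X$-types are concentrated there. So (1) at $X$ involves only this part of the image, and it holds because $m_X$ is a local prior. Take $P=\mu/\mu(\Omega)$. ∎

## 5 The No-Betting Theorem

In a finite structure, the domination hypothesis of Proposition 14 can always be met once each vocabulary is free of acceptable bets.

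**Theorem 15.** For a finite HMS structure $\mathsf M$, the following are equivalent.

1. There is no acceptable bet at any $X\in L$.
2. $\mathsf M^\downarrow$ has a positive common prior.
3. Some extension of $\mathsf M$, finite or not, has a common prior whose projections charge every cell of $\mathsf M$.
4. $\mathsf M$ has a positive realization in a Kripke lattice model with prior.

If $\mathsf M$ is reflexive, they are also equivalent to:

5. $\mathsf M$ has a full realization in a model with $|\Omega|$ worlds, each of positive probability.

*Proof.* *1 ⇒ 2.* By Lemma 4, choose for each $X$ a local prior $m_X$ that charges every cell in $S_X$. By (2), we may set $m_X$ to $0$ outside $\bigcup_aD^X_a$. Note that $m_\bot\ne0$.

Suppose $m_X(s)>0$ and $Y\subseteq X$. Pick $a$ with $s\in D^X_a$. By (2), $t_a(s)(s)>0$. By Proj, $s_Y\in D^Y_a$ and $t_a(s_Y)(s_Y)\ge t_a(s)(s)>0$. As $m_Y$ charges $a$'s cell at $s_Y$, (2) gives $m_Y(s_Y)>0$.

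Thus the support of $m_X|_Y$ lies in that of $m_Y$. Since $\Omega$ is finite, a single constant $\kappa$ satisfies the hypothesis of Proposition 14. The resulting common prior is positive, because $\mathsf M^\downarrow$ has the same cells as $\mathsf M$.

*2 ⇒ 3.* $\mathsf M^\downarrow$ extends $\mathsf M$.

*3 ⇒ 4.* Apply Theorem 11 to the extension, and restrict the realization to $\mathsf M$.

*4 ⇒ 1.* By Lemma 9, the laws are local priors, and they charge every cell. Apply Lemma 4.

Now let $\mathsf M$ be reflexive. Clearly 5 implies 4. Given 1, choose the $m_X$ as above, but with weight 1 on each state outside $\bigcup_aD^X_a$. By reflexivity and (2), every $m_X$ has full support. Proposition 14 gives a common prior of $\mathsf M^\downarrow$ with full support on $\Omega$. Theorem 11 and restriction give 5. ∎

**Remark 16.** The passage to an extension cannot be avoided. The structures $\mathsf M$ and $\mathsf M^\downarrow$ have the same types and the same bets, and no type charges an added state. Yet in Example 5, only $\mathsf M^\downarrow$ has a common prior. Whether a structure itself has one therefore depends on which states the modeler has listed. Theorem 15 isolates the part of the assumption that concerns the agents' beliefs.

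**Remark 17.** For each $X$, form an ordinary type space on $S_X$ by giving agent $a$ the point mass at $s$ whenever $s\notin D^X_a$. By (2), its common priors are the local priors at $X$ of mass 1. So, when testing a finite structure for consistency, *an unaware agent may be treated as omniscient*. Any test for positive common priors in ordinary finite type spaces can then be applied one vocabulary at a time. For rational probabilities, one linear program per vocabulary decides the conditions of Theorem 15, in time polynomial in the size of $\mathsf M$.

## 6 Countable State-Spaces

The proof of Theorem 15 turned an inclusion of supports into a bounded ratio. In infinite spaces this step can fail. We first determine when bounded ratios are all that must be added, and then give a characterization for every vocabulary lattice.

### 6.1 Pairs of Vocabularies

Let $\mathsf M$ be countable and reflexive. A *component* of $S_X$ is a class of the least equivalence relation that relates any two states in a common cell. By (2), the restriction of a local prior to a component is a local prior. By (2) and reflexivity, that restriction is determined by its value at one state, and is either zero or everywhere positive on the component. So a component $C$ carries at most one local prior of mass 1, denoted $\nu_C$.

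By Proj, cells project into cells. For $Y\subseteq X$, a component $C\subseteq S_X$ therefore projects into a single component $C_Y\subseteq S_Y$.

**Definition 18.** $\mathsf M$ passes the **pair test** if $\nu_C$ exists for every component $C$, and for every component $C\subseteq S_X$ and every $Y\subseteq X$ there is a constant $\kappa$ with $\nu_C|_Y\le\kappa\,\nu_{C_Y}$.

**Theorem 19.**

1. If $L$ is finite, a countable reflexive structure over $L$ has a full realization iff it passes the pair test.
2. Suppose there are at least two agents and $|L|\ge2$. Then some countable reflexive structure over $L$ has no acceptable bet and no positive realization. If $L$ is infinite, it can be chosen to pass the pair test.

*Proof.* *1.* Given a full realization, Lemma 9 shows that $m_X$ restricts on each component $C$ to a positive multiple of $\nu_C$. The inequality $m_X|_Y\le m_Y$ gives the constants.

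Conversely, let $C$ be a component of $S_{At}$. By the pair test and finiteness of $L$, the family $(\nu_{C_Y})_{Y\in L}$ satisfies the hypothesis of Proposition 14. This gives a common prior of $\mathsf M^\downarrow$ that charges every state of $C$. Mix these countably many priors with positive weights. By linearity of (1), the mixture is a common prior. Theorem 11 and restriction give a realization of $\mathsf M$ that charges every top state. It is full, since projections are surjective.

*2.* Choose vocabularies $A_n\ne At$ for $n\ge1$, all distinct if $L$ is infinite. Let $S_{At}=\{x_n,y_n,z_n:n\ge1\}$. Obtain $S_X$ from it by identifying $y_n$ with $x_n$ when $X\subseteq A_n$, and also $z_n$ with $x_n$ when $X\subsetneq A_n$. Smaller vocabularies identify more states, which defines the projections. Put
$$\nu(x_n)=\frac{2^{-n}}{n+1},\qquad\nu(z_n)=\frac{n\,2^{-n}}{n+1},\qquad\nu(y_n)=2^{-n}.$$
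Let $q$ be the restriction of $\nu$ to the states $x_n$ and $z_n$. It is a probability measure. The types at the top are as follows.

- Buyer has type $q$ at $x_n$ and $z_n$, and type $q|_{A_n}$ at $y_n$.
- Owner has type $\nu(\,\cdot\mid\{x_n,y_n\})$ at $x_n$ and $y_n$, and the point mass on $z_n$ at $z_n$.

Any further agents copy Owner. Proj determines the types in lower spaces, and it does so consistently: states identified in $S_X$ give Buyer the type $q|_X$ and Owner the point mass on their common image.

In $S_X$, Buyer has one cell, the image of all $x_n$ and $z_n$. Owner's cells are the images of the sets $\{x_n,y_n\}$ and $\{z_n\}$. Each type has its cell as support, so Intro and reflexivity hold. Each $S_X$ is a single component. By (2), it carries the full-support local prior
$$\nu_X=q|_X+\sum_{n\,:\,X\not\subseteq A_n}\nu(y_n)\,\delta_{y_n},$$
where $\delta$ denotes a point mass. In particular $\nu_{At}=\nu$. By Lemma 4, there is no acceptable bet.

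The laws of any realization have the form $c_X\nu_X$, with $c_X\le1$ since $\nu_X$ has mass at least 1. Evaluating $m_{At}|_{A_n}\le m_{A_n}$ at the common image of $x_n$ and $y_n$ gives
$$(n+2)\,c_{At}\le c_{A_n}\le1\qquad\text{for all }n.$$
So $c_{At}=0$, and the realization is not positive.

Finally, let $Y\subseteq X$. Then $\nu_X|_Y\le\nu|_Y$. On the image of $\{x_n,y_n,z_n\}$, the ratio of $\nu|_Y$ to $\nu_Y$ is $1$ if $Y\not\subseteq A_n$, is $2$ if $Y\subsetneq A_n$, and is at most $n+2$ if $Y=A_n$. If the $A_n$ are distinct, the last case occurs for at most one $n$. So the pair test is passed. ∎

### 6.2 Books and Vanishing Risk

For arbitrary lattices, we use a bookmaker who deals with the agents separately and in several vocabularies. As in Example 10, she must allow for worlds that match a state of $\mathsf M$ in some vocabularies only.

**Definition 20.** Let $\mathsf M$ be countable. A **sketch** is a subset of $\Omega$, possibly empty, that is closed under projections and contains at most one state from each space. Write $\hat s$ for the set of sketches containing $s$. For an $X$-type $\tau$ of $a$, write $\hat\tau_a$ for the set of sketches meeting $[\tau]_a$. An **$a$-condition** is a finite intersection of sets $\hat\tau_a$, where the types may have different vocabularies. The empty intersection is allowed.

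A **ticket** is a function on sketches of the form
$$\mathbf 1_{G\cap\hat\tau_a}\cdot\bigl(\mathbf 1_{\hat s}-\tau(s)\bigr),$$
where $G$ is an $a$-condition, $\tau$ is an $X$-type of $a$, and $s\in S_X$. A **book** is a finite real linear combination of tickets. The **risk** of a state $s$ is
$$\rho(s)=\inf_{b\text{ a book}}\ \sup_{\xi\text{ a sketch}}\bigl(\mathbf 1_{\hat s}(\xi)+b(\xi)\bigr).$$

With a ticket, agent $a$ buys a unit claim on $s$ at the price she considers fair, provided her own types meet a given condition. A book is the bookmaker's total payment to the agents. The supremum is at most $\varepsilon$ when the bookmaker never loses more than $\varepsilon$, and gains at least $1-\varepsilon$ whenever $s$ obtains. Borrowing a term from asset pricing [5], $\rho(s)=0$ means that $s$ offers a free lunch with vanishing risk.

**Theorem 21.** Let $\mathsf M$ be a countable structure over any vocabulary lattice, and let $s_0\in S_{X_0}$. The maximum of $P(h_{X_0}=s_0)$ over all realizations of $\mathsf M$ exists and equals $\rho(s_0)$. Moreover, $\mathsf M$ has a full realization iff every state has positive risk.

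*Proof.* *Upper bound.* In a realization, each world $w$ determines the sketch $\xi(w)=\{h_X(w):X\in L,\ w\in U_X\}$. The event $\{h_X\in[\tau]_a\}$ is determined by countably many of the functions in the first part of Lemma 9, one for each singleton $E$. So it is almost surely equal to a member of $\mathcal I_a$. The same then holds for $\{\xi\in G\cap\hat\tau_a\}$, for any $a$-condition $G$.

On this event, R3 gives $P(h_X=s\mid\mathcal I_a)=\tau(s)$ almost surely. Hence every ticket, and so every book $b$, has expectation $0$. It follows that
$$P(h_{X_0}=s_0)=\int(\mathbf 1_{\hat s_0}+b)(\xi(w))\,dP(w)\le\sup(\mathbf 1_{\hat s_0}+b).$$
Taking the infimum over $b$ gives the bound $\rho(s_0)$.

*A probability space attaining the bound.* Let $\mathfrak B$ be the Boolean algebra generated by all sets $\hat s$ and $\hat\tau_a$. On the vector space of $\mathfrak B$-simple functions, define
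$$N(f)=\inf_b\,\sup_\xi\,(f+b)(\xi).$$
Books vanish at the empty sketch, so $f(\emptyset)\le N(f)\le\sup f$. As books form a vector space, $N$ is sublinear. By the Hahn–Banach theorem, there is a linear $J\le N$ with $J(\mathbf 1_{\hat s_0})=N(\mathbf 1_{\hat s_0})=\rho(s_0)$. From $J(f)\le\sup f$, we get that $J$ is positive and $J(1)=1$. From $N(\pm b)\le0$, we get $J(b)=0$ for every book.

Let $W$ be the Stone space of ultrafilters of $\mathfrak B$, and put $G^*=\{w:G\in w\}$ for $G\in\mathfrak B$. By compactness, $P(G^*)=J(\mathbf 1_G)$ is countably additive on the algebra of clopen sets. It therefore extends to the $\sigma$-algebra $\mathcal F$ that they generate.

*The model.* Let $\mathcal I_a$ be generated by the sets $\hat\tau_a^*$. Let $p\in\mathcal A_a(w)$ iff $\hat\tau_a\in w$ for some $\langle p\rangle$-type $\tau$ of $a$. There are countably many such types, so this event is in $\mathcal I_a$. Let $V$ be any valuation.

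For $s\in S_X$, put $h_X(w)=s$ iff $\hat s\in w$. The sets $\hat s$ for $s\in S_X$ are disjoint and countable in number, so this is a measurable partial map. Also $P(h_{X_0}=s_0)=\rho(s_0)$.

*R1* holds because $\hat s\subseteq\widehat{s_Y}$.

*R2.* Let $h_X(w)=s$, $p\in X$ and $Y=\langle p\rangle$. For a $Y$-type $\tau$ of $a$, the set $\widehat{s_Y}\in w$ is contained in $\hat\tau_a$ if $s_Y\in[\tau]_a$, and is disjoint from it otherwise. So $p\in\mathcal A_a(w)$ iff $s_Y\in D^Y_a$. By Proj, this holds iff $p\in\lambda_a(s)$.

*R3.* Let $\tau$ be an $X$-type of $a$ and $s\in S_X$. Since $J$ vanishes on tickets, every $a$-condition $G$ satisfies
$$P(G^*\cap\hat\tau_a^*\cap\{h_X=s\})=\tau(s)\,P(G^*\cap\hat\tau_a^*).$$
These sets $G^*$ include $W$, are closed under finite intersections, and generate $\mathcal I_a$. By Dynkin's theorem, $P(h_X=s\mid\mathcal I_a)=\tau(s)$ almost surely on $\hat\tau_a^*$. That set contains $\{h_X\in[\tau]_a\}$. As there are countably many $s$ and $\tau$ for each $X$, R3 follows.

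*Full realizations.* By the upper bound, a full realization forces all risks to be positive. Conversely, suppose all risks are positive, and choose for each top state a realization that charges it. Take the disjoint union of these countably many models, with positive weights summing to 1, and let every $\mathcal I_a$ be the direct sum of the given $\sigma$-algebras. R1–R3 hold on each summand, so this is a realization. It charges every top state, and hence every state. ∎

## 7 Language for Belief and Model Equivalence

In [2], models are compared through the formulas they satisfy. We now check that realizations capture this comparison for probabilistic beliefs.

**Definition 22.** With $p\in At$, $a\in Ag$ and rational $r\in[0,1]$, the language $\mathcal L$ is given by
$$\varphi::=\top\mid p\mid\neg\varphi\mid\varphi\wedge\varphi\mid B^r_a\varphi .$$
Let $At(\varphi)$ be the set of atoms in $\varphi$, and $\mathcal L(X)=\{\varphi:At(\varphi)\subseteq X\}$.

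An **HMS model** is a structure together with a measurable set $V_{\mathsf M}(p)\subseteq S_{\langle p\rangle}$ for each atom $p$. Formulas of $\mathcal L(X)$ are evaluated at $s\in S_X$, and all formulas at worlds $w$ of $\mathsf K$, by the Boolean clauses and

- $s\vDash p$ iff $s_{\langle p\rangle}\in V_{\mathsf M}(p)$;
- $s\vDash B^r_a\varphi$ iff $At(\varphi)\subseteq\lambda_a(s)$ and $t_a(s)(\{u\in S_{\lambda_a(s)}:u\vDash\varphi\})\ge r$;
- $w\Vdash p$ iff $w\in V(p)$;
- $w\Vdash B^r_a\varphi$ iff $At(\varphi)\subseteq\mathcal A_a(w)$ and $P([\![\varphi]\!]\mid\mathcal I_a)(w)\ge r$.

Here $[\![\varphi]\!]$ is the truth set in $W$, and we write $[\![\varphi]\!]_X$ for the truth set in $S_X$. An HMS model is **non-redundant** if distinct states of each $S_X$ differ on some formula of $\mathcal L(X)$.

The formula $B^r_a\varphi$ expresses explicit belief to degree at least $r$, and $B^0_a\varphi$ expresses awareness. We fix versions of the conditional probabilities with values in $[0,1]$. As $\mathcal L$ is countable, the choice matters only on a null set. By induction, using Proj and Meas, $[\![\varphi]\!]_X$ is measurable and is the preimage of $[\![\varphi]\!]_Y$ whenever $At(\varphi)\subseteq Y\subseteq X$.

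**Proposition 23.** Let $\mathsf M$ be an HMS model.

1. Given a realization, set $V(p)=\{h_{\langle p\rangle}\in V_{\mathsf M}(p)\}$. Then for almost every $w$, and all $X$ with $w\in U_X$, the world $w$ and the state $h_X(w)$ agree on $\mathcal L(X)$.
2. Let $\mathsf M$ be countable and non-redundant, and let $\mathsf K$ be any Kripke lattice model with prior. Let $h_X(w)$ be the state of $S_X$ that agrees with $w$ on $\mathcal L(X)$, where there is one. Then $(h_X)$ is a realization.

*Proof.* *1.* We show by induction on $\varphi$ that, almost surely on $U_Y$ with $Y=\langle At(\varphi)\rangle$, we have $w\Vdash\varphi$ iff $h_Y(w)\vDash\varphi$. By R1, this gives agreement at all $X\supseteq Y$ outside the same null set. Countability of $\mathcal L$ then gives the claim.

Only the case $B^r_a\varphi$ needs an argument. On $U_Y\setminus H^Y_a$, both sides are false by R2. On $H^Y_a$, R3 gives $P(U_Y\mid\mathcal I_a)=1$ almost surely. So, by the induction hypothesis and R3, almost surely on $H^Y_a$,
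$$P([\![\varphi]\!]\mid\mathcal I_a)=P(h_Y\in[\![\varphi]\!]_Y\mid\mathcal I_a)=t_a(h_Y)([\![\varphi]\!]_Y).$$

*2.* R1 holds because projections preserve satisfaction. R2 follows from agreement on the formulas $B^0_ap$.

For $u\in S_X$, enumerate the formulas of $\mathcal L(X)$ true at $u$, and let $\varphi_k$ be the conjunction of the first $k$. The sets $[\![\varphi_k]\!]_X$ decrease to $\{u\}$, and the sets $[\![\varphi_k]\!]$ decrease to $\{h_X=u\}$. In particular, $h_X$ is measurable. On $H^X_a$, agreement on all formulas $B^r_a\varphi_k$ gives
$$P([\![\varphi_k]\!]\mid\mathcal I_a)=t_a(h_X)([\![\varphi_k]\!]_X).$$
Letting $k\to\infty$ and summing over $u\in E$ gives R3. ∎

Combining this with Theorems 15 and 21, we obtain:

**Corollary 24.** Let $\mathsf M$ be a countable non-redundant HMS model.

1. For $s\in S_X$, the risk $\rho(s)$ is the largest probability that any Kripke lattice model with prior gives to the worlds that agree with $s$ on $\mathcal L(X)$.
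2. Suppose $\mathsf M$ is finite and reflexive. Then it has no acceptable bet iff there is a finite Kripke lattice model with a full-support prior in which, for every $X$, every $s\in S_X$ agrees with some world on $\mathcal L(X)$.

## 8 Concluding Remarks

We have characterized when the beliefs in a finite or countable HMS structure come from one objective Bayesian model. In the finite case, it is enough that the agents cannot bet against each other in any one vocabulary. Discrepancies between vocabularies are absorbed by worlds in which the relevant atoms go unnoticed. In the countable case, absorbing them may take infinite mass, and the risk $\rho$ measures how much probability is left for a given state.

Several questions remain. Theorem 11 and Proposition 14 allow arbitrary measurable spaces, but our betting characterizations do not. A version of Theorem 21 for the infinite structures of [13] would be of interest.

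The added worlds also carry an assumption: awareness could have been lower than it is. If awareness is held fixed, our construction is unavailable, and one faces a problem of gluing marginals over overlapping vocabularies. We have not determined the patterns of awareness for which the absence of bets then suffices.

Finally, a realization supplies the beliefs an agent would have if she became aware of more and learned nothing else. Different realizations of one structure may supply different beliefs. Describing their range would show what a common prior predicts about growing awareness.
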